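\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\sff}{\mathrm{I\!I}}
\newcommand{\pdef}{\mathcal{S}_+(n,n)}
\newcommand{\acc}{\mathfrak{a}}
\newcommand{\Rpc}{\mathcal{R}^{pc}}
\newcommand{\Rreg}{\mathcal{R}^{reg}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}

\title{A short proof of the reachability estimates for the\\
mean curvature control system on positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

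\begin{document}
\maketitle

\begin{abstract}
The mean curvature of the fibres of $GL(n)\to GL(n)/O(n)$ defines a drift on
positive definite matrices, and varying the metric on $GL(n)$ turns this drift
into a control system. Huang's main theorem on the system says that
trajectories increase strictly, that the accessible directions form an open
set and the reachable set has interior, and that an explicit family of
matrices is reachable from the identity. We give a short, self-contained proof
for $n\ge3$. For $n=2$ the claims about openness and interior are false, and
we prove the other two.

The proof uses only piecewise constant controls. One further differentiation
shows that, for $n\ge3$, a matrix $P\neq I$ is reachable from $I$ if and only
if $I<P<\sqrt{\det P}\,I$.
\end{abstract}

\tableofcontents

\section{Motivation and overview}

Which positive definite matrices can be reached from the identity by steering
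a mean curvature drift? The question comes from Huang \cite{Huang}, who met
the drift as the image of vertical Brownian motion under the submersion
\[
 \pi:GL(n)\to\pdef,\qquad M\mapsto MM^*.
\]
That image is deterministic, so we shall need no probability. Notation is
collected in \S\ref{notations}.

\subsection{The control system and its reachable set}

Each $R\in\pdef$ gives a flat metric $\langle V,W\rangle_R=\tr RVW^*$ on
$GL(n)$. Let $\sff^R_M$ be the second fundamental form at $M$ of the fibre
$MO(n)$ in this metric. The drift at $P=MM^*$ is
\[
 J^R(P)=-\tfrac12\,\pi_*\bigl(\tr\sff^R_M\bigr).
\]
It does not depend on the choice of $M$, since right multiplication by $O(n)$
preserves both the metric and $\pi$. The control system and its accessible
directions are
\begin{equation}\label{system}
 \dot P_t=J^{R_t}(P_t),\qquad \acc(P)=\{J^R(P)\mid R\in\pdef\}.
\end{equation}
Write $\Rpc(I)$ and $\Rreg(I)$ for the sets reachable from $I$ by piecewise
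constant and by regulated controls (Definition \ref{controls}), and put
\[
 K=\cone\{e_i+e_j\mid i\ne j\}\subset\mathbb R^n.
\]
The following is the main theorem of \cite{Huang}, Proposition 1.4 there. Its
third part is stated there only for $\Rreg(I)$.

\begin{proposition}\label{main}
Let $n\ge3$.
\begin{enumerate}
\item Along every trajectory of \eqref{system}, $P_{t_2}-P_{t_1}$ is positive
definite whenever $t_2>t_1$.
\item The set $\acc(I)$ is open in $T_I\pdef$, and $\Rpc(I)$ has nonempty
interior.
\item The set $\Rpc(I)$, and hence $\Rreg(I)$, contains
\[
 I+\{U\diag(e^{\mu_1},\dots,e^{\mu_n})U^*\mid U\in O(n),\ \mu\in K\}.
\]
\end{enumerate}
\end{proposition}

In \cite{Huang} the hypothesis $n\ge3$ appears in a lemma of the proof but not
in the statement. It is necessary: for $n=1$ the drift vanishes, and for $n=2$
part (2) is false. Parts (1) and (3) do hold for $n=2$; see Example \ref{two}.

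We prove part (3) and the second half of part (2) together, by reaching every
point of the open set
\[
 \Omega=\{P\in\pdef\mid I<P<\sqrt{\det P}\;I\}.
\]
This set is in fact the full answer to the opening question.

\begin{proposition}\label{exact}
For $n\ge3$, $\Rpc(I)=\Rreg(I)=\{I\}\cup\Omega$.
\end{proposition}

\subsection{Comparison with earlier work}

The only earlier proof of Proposition \ref{main} known to us is that of
\cite[\S4.3]{Huang}. We keep three ideas from that paper: computing the drift
along one-parameter rotations, which gives part (1) at once; using commuting
controls; and approaching $e_i+e_j$ by sending eigenvalues to infinity. All
that we need of them is proved below. Two steps become simpler.

For openness, \cite{Huang} decomposes a Jacobian into $n-1$ products of block
matrices and examines their kernels. Here this is replaced by the one-line
identity \eqref{form}. It is the familiar quadratic form of the signless
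Laplacian of a graph (see \cite{CRS}), in the case of a weighted complete
graph.

For reachability, \cite{Huang} passes to limits of controls. The limiting
values lie outside $\acc(I)$, and the summand $I$ in part (3) is not discussed.
Here a separating hyperplane shows that finitely many admissible values
suffice, so no limit of controls or trajectories is taken. The summand $I$ is
handled by the inequality $(1+a)(1+b)>1+ab$ for $a,b>0$.

Related ideas occur elsewhere, though no result from the following papers is
used. The map $\alpha$ of \eqref{alpha} is the expected degree map studied by
Hillar and Wibisono \cite{HW}, who obtain its injectivity from the theory of
exponential families. The inequalities in Lemma \ref{sums} are the strict form
of their inequalities for weighted degree sequences. Mostajeran and Sepulchre
\cite[Theorem 3.9]{MS} describe the closed order generated by an invariant
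convex cone field on $\pdef$ through the matrix logarithm. Proposition
\ref{exact} is a statement of that type, for the directions $\acc(P)$
themselves, with no convex hull or closure taken. Sabbagh and Georgiou
\cite[Theorem 10]{SG} combine convexity with commuting piecewise constant
controls for a different system, the isospectral Lyapunov equation.

\subsection{Notations}\label{notations}

\begin{itemize}
\item All matrices are real and $n\times n$, and $M^*$ is the transpose of $M$.
The positive definite matrices form $\pdef$, whose tangent spaces are
identified with the symmetric matrices. We write $P<Q$ if $Q-P$ is positive
definite.
\item $e_i$ and $E_{ij}$ are the standard basis vectors and matrix units. For
$x\in\mathbb R^n$ we put $e^x=(e^{x_1},\dots,e^{x_n})$.
\item $\cone S$ is the set of finite nonnegative combinations of elements of
$S$. No closure is taken.
\end{itemize}

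\section{Preliminaries}

\begin{definition}[cf.\ {\cite[\S4.3]{Huang}}]\label{controls}
A \emph{trajectory} is an absolutely continuous curve $P:[0,T]\to\pdef$,
$T\ge0$, with $\dot P_t\in\acc(P_t)$ for almost every $t$. A control
$C_t\in\acc(I)$ drives the system from $I$ through the left invariant equation
\begin{equation}\label{lift}
 \dot M_t=\tfrac12M_tC_t,\qquad M_0=I,\qquad P_t=M_tM_t^*.
\end{equation}
Then $\dot P_t=M_tC_tM_t^*$, so $P_t$ is a trajectory by Lemma \ref{drift}
below. A control is \emph{regulated} if it is a pointwise limit of piecewise
constant controls. The endpoints $P_T$ of the trajectories given by piecewise
constant and by regulated controls form the sets $\Rpc(I)\subset\Rreg(I)$.
\end{definition}

Remarks \ref{metric} and \ref{boundary} treat two other possible conventions.

The proof of Proposition \ref{main} uses three textbook facts. The first two
are the inverse function theorem and the continuity of the ordered eigenvalues
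of a symmetric matrix. The third is separation in $\mathbb R^n$
\cite[\S11]{Rock}, which requires no closedness: if $x\notin\cone S$, there is
a vector $y\ne0$ such that
\begin{equation}\label{separation}
 y\cdot x\le0\le y\cdot s\qquad\text{for all }s\in S.
\end{equation}

\section{The invariant control system}

\subsection{Construction}

The drift is governed by the map
\begin{equation}\label{alpha}
 \alpha:(0,\infty)^n\to\mathbb R^n,\qquad
 \alpha(\lambda)=\sum_{i<j}\frac{e_i+e_j}{\lambda_i+\lambda_j}.
\end{equation}
Let $\mathcal A$ be its image. The next lemma is the calculation of
\cite[\S3.5]{Huang}, done for all $R$ at once.

\begin{lemma}\label{drift}
Let $n\ge2$, $P=MM^*$, and $M^*RM=U\diag(\lambda)U^*$ with $U\in O(n)$. Then
\begin{equation}\label{J}
 J^R(P)=MU\diag(\alpha(\lambda))U^*M^*.
\end{equation}
Consequently
\[
 \acc(I)=\{U\diag(a)U^*\mid U\in O(n),\ a\in\mathcal A\},\qquad
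 \acc(P)=M\acc(I)M^*.
\]
\end{lemma}

\begin{proof}
Replacing $M$ by $MU$, we may assume $U=I$. Then
$\langle MX,MY\rangle_R=\sum_{k,l}\lambda_kX_{kl}Y_{kl}$. Hence the vectors
$MB_{ij}$, where
\[
 B_{ij}=\frac{E_{ij}-E_{ji}}{\sqrt{\lambda_i+\lambda_j}}\qquad(i<j),
\]
form an orthonormal basis of the tangent space of the fibre, and $MD$ is normal
to the fibre for every diagonal $D$. The curve $M\exp(tB_{ij})$ lies in the
fibre, and its acceleration at $t=0$ is the normal vector
$MB_{ij}^2=-M(E_{ii}+E_{jj})/(\lambda_i+\lambda_j)$. As the ambient metric is
constant, this vector is $\sff^R_M(MB_{ij},MB_{ij})$. Summing gives
$\tr\sff^R_M=-M\diag(\alpha(\lambda))$, and \eqref{J} follows from
$\pi_*V=VM^*+MV^*$. Finally, $M^*RM$ ranges over all of $\pdef$ as $R$ does.
\end{proof}

Applying \eqref{J} to $G^*M$, for $G\in GL(n)$, also gives
$(G^*)^{-1}J^I(G^*PG)G^{-1}=J^{GG^*}(P)$. So all three descriptions of the
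system in \cite[Proposition 1.3]{Huang}, by $C_t$, $R_t$ and $G_t$, have the
accessible directions $\acc(P)$.

\subsection{Controllability}

We need two properties of $\mathcal A$.

\begin{lemma}\label{open}
For $n\ge3$, the derivative of $\alpha$ is everywhere invertible. Hence
$\mathcal A$ is open.
\end{lemma}

\begin{proof}
Differentiating \eqref{alpha} in the direction $v$ gives
\begin{equation}\label{form}
 v\cdot d\alpha_\lambda(v)
 =-\sum_{i<j}\Bigl(\frac{v_i+v_j}{\lambda_i+\lambda_j}\Bigr)^2.
\end{equation}
If $d\alpha_\lambda(v)=0$, then $v_i=-v_j=v_k=-v_i$ for any distinct $i,j,k$,
so $v=0$. The inverse function theorem gives openness.
\end{proof}

\begin{lemma}\label{sums}
If $x\in\mathbb R^n$ satisfies $0<x_i<\sum_{j\ne i}x_j$ for all $i$, then
$x\in\cone\mathcal A$.
\end{lemma}

\begin{proof}
Otherwise take $y\ne0$ as in \eqref{separation}, with $S=\mathcal A$. If
$\lambda_i=\lambda_j=\frac12$ and the other coordinates tend to infinity, then
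$\alpha(\lambda)\to e_i+e_j$. Hence $y_i+y_j\ge0$ for all $i\ne j$. Since $x$
has positive coordinates, $y\neq0$ and $y\cdot x\le0$, some $y_k$ is negative.
Then $y_j\ge|y_k|$ for all $j\ne k$, and so
\[
 y\cdot x\ge|y_k|\Bigl(\sum_{j\ne k}x_j-x_k\Bigr)>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Vectors in $\mathcal A$ have positive coordinates. By Lemma \ref{drift},
$\dot P_t>0$ almost everywhere, and integration gives (1).

The set $\mathcal A$ is open and invariant under permutations of coordinates.
So $\acc(I)$ is its preimage under the continuous map taking a symmetric matrix
to its ordered eigenvalues, and is open.

Next we show that $\Omega\subset\Rpc(I)$. A matrix $P=U\diag(p)U^*$ belongs to
$\Omega$ exactly when
\begin{equation}\label{eigen}
 1<p_i<\prod_{j\ne i}p_j\qquad\text{for all }i.
\end{equation}
In that case Lemma \ref{sums} applies to $x=(\log p_1,\dots,\log p_n)$, and
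gives a finite sum $x=\sum_k\tau_ka_k$ with $\tau_k>0$ and $a_k\in\mathcal A$.
Apply the controls $C_k=U\diag(a_k)U^*$ in turn, for the times $\tau_k$. They
are symmetric and commute, so \eqref{lift} ends at
\begin{equation}\label{endpoint}
 P_T=\exp\Bigl(\sum_k\tau_kC_k\Bigr)=U\diag(e^x)U^*=P.
\end{equation}

Now let $\mu\in K$. Then $\mu_i\le\sum_{j\ne i}\mu_j$, because each generator
of $K$ satisfies this inequality. Therefore
\[
 1<1+e^{\mu_i}\le1+\prod_{j\ne i}e^{\mu_j}<\prod_{j\ne i}(1+e^{\mu_j}),
\]
where the last inequality is strict because there are at least two factors.
This is \eqref{eigen}, so the set in (3) lies in $\Omega$, which proves (3). In
particular the open set $\Omega\subset\Rpc(I)$ is nonempty, which completes
(2).
\end{proof}

\begin{example}\label{two}
For $n=2$, Lemma \ref{drift} gives $\acc(P)=\{cP\mid c>0\}$. Part (1) follows
as before. Along a trajectory $P_t/\tr P_t$ is constant, and the control $C=I$
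gives $P_t=e^tI$. Thus
\[
 \Rpc(I)=\Rreg(I)=\{sI\mid s\ge1\},
\]
and both assertions of (2) fail. Since $K=\{(s,s)\mid s\ge0\}$, the matrices in
(3) are $(1+e^s)I$, so (3) holds.
\end{example}

\subsection{The whole reachable set}

Nothing in this subsection is needed for Proposition \ref{main}. The converse
inclusion holds because $P_t/\sqrt{\det P_t}$ decreases while $P_t$ increases.

\begin{proof}[Proof of Proposition \ref{exact}]
We know that $\{I\}\cup\Omega\subset\Rpc(I)\subset\Rreg(I)$. Take any
trajectory with $P_0=I$ and $T>0$. For almost every $t$, write $P_t=MM^*$ and
$\dot P_t=MCM^*$, where $C$ has eigenvalues $\alpha(\lambda)$. Then
$\frac{d}{dt}\log\det P_t=\tr C$, and so
\[
 \frac{d}{dt}\,\frac{P_t}{\sqrt{\det P_t}}
 =-\frac{M\bigl(\tfrac12(\tr C)I-C\bigr)M^*}{\sqrt{\det P_t}}.
\]
By \eqref{alpha}, the $k$th eigenvalue of $\frac12(\tr C)I-C$ is the sum of
$1/(\lambda_i+\lambda_j)$ over the pairs $i<j$ that avoid $k$. It is positive
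since $n\ge3$. Integration gives $P_T/\sqrt{\det P_T}<I$, and Proposition
\ref{main}(1) gives $P_T>I$. Hence $P_T\in\Omega$.
\end{proof}

\begin{remark}\label{metric}
For $n\ge3$ the reachable set is the same if the metric $R_t$, rather than
$C_t$, is required to be piecewise constant. The upper bound above applies to
all trajectories, so it suffices to reproduce each step of \eqref{endpoint}.

Fix $U\in O(n)$ and $a=\alpha(\lambda)$. For constant $R=U\diag(r)U^*$, formula
\eqref{J} shows that $U\diag(e^{z(t)})U^*$ solves \eqref{system} when
$\dot z=\alpha(re^z)$, the product being coordinatewise. Let $z(t;r)$ be the
solution starting at $0$. Then $z(h;r)=hF(h,r)$, where
\[
 F(h,r)=\int_0^1\alpha\bigl(re^{z(sh;r)}\bigr)\,ds
\]
is smooth near $(0,\lambda)$ and $F(0,\cdot)=\alpha$. By Lemma \ref{open} and
the implicit function theorem, for every small $h>0$ there is an $r$ with
$z(h;r)=ha$. The constant metric with eigenvalues $re^{-w}$ then moves any
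given $w\in\mathbb R^n$ to $w+ha$ in time $h$. With $h=\tau/N$ and $N$ large,
$N$ such moves take $w$ to $w+\tau a$, as required.
\end{remark}

\begin{remark}\label{boundary}
Regulated controls take values in $\acc(I)$, here as in the definition in
\cite{Huang}. The argument for part (3) in that paper also admits the limiting
values $U\diag(e_i+e_j)U^*$. Our proof of (3) is valid under either convention,
since it uses piecewise constant controls only. If the limiting values are
admitted, then \eqref{endpoint}, with each $a_k$ of the form $e_i+e_j$, also
reaches $U\diag(e^\mu)U^*$ for every $\mu\in K$. For $n\ge3$, however, the
strict inequality in part (1) is then lost, as the endpoint
$\diag(e,e,1,\dots,1)$ shows.
\end{remark}

\end{document}
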